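# The Approximation Threshold for Chance-Constrained Learning With Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is promised that some linear rule in a given polytope fails with probability at most $\alpha$. From samples, it must find a rule in the polytope that fails with probability at most $\beta$. For one constraint and symmetric log-concave data, this problem is convex when $\alpha\le1/2$. Without symmetry it is not, and the best efficient guarantee we know of is $\beta=e\alpha$.

We determine the best $\beta$ achievable in polynomial time over all log-concave distributions. For every $0<\alpha<1/2$ there is an explicit threshold $\Psi(\alpha)$. Every fixed $\beta>\Psi(\alpha)$ is achievable, even for any constant number of joint constraints. Every $\beta\in[\alpha,\Psi(\alpha))$ is NP-hard, even for one constraint and a known product distribution. The threshold satisfies $\Psi(\alpha)\le(2-2/e)\alpha$, with a sharp constant, and $\Psi(\alpha)-\alpha\sim\alpha^2/(4\ln(1/\alpha))$ as $\alpha\to0$.

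## 1 INTRODUCTION

Many learning tasks prescribe how often a decision rule may fail. A Neyman–Pearson classifier must keep its error on one class below a given level [24], and a portfolio must exceed a given loss only with small probability. Such requirements are called chance constraints [9]. They usually come with deterministic restrictions on the rule, such as signs, budgets or norm bounds. For linear rules, polynomially many samples suffice to estimate all the failure probabilities. However, the rules that meet a chance constraint need not form a convex set, and finding one can be hard. We identify exactly how much the failure probability must be relaxed to make the search tractable for log-concave data.

### 1.1 Background and Motivation

Consider the requirement $\Pr\{a\cdot x\ge b\}\le\alpha$ on the pair $(a,b)$, where $\alpha\le1/2$. It is convex when $x$ is Gaussian [14]. It remains convex when $x$ is log-concave and centrally symmetric [18], by the convexity of floating bodies [20, 4]. Symmetry excludes skewed features such as waiting times and proportions, and the conclusion fails without it.

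**Example 1.1.** Let $\xi$ be a standard exponential variable, and let $y$ be independent and uniform on $[-1,1]$. Fix a small $h>0$, and say that the rule $w\in[-1,1]$ fails when $\xi\le h(1+wy)$. Its failure probability is
$$1-e^{-h}\,\frac{\sinh(hw)}{hw}.$$
If $\alpha$ is the value at $w=\pm1$, then only these two rules are feasible. Their midpoint fails with probability $\alpha+(1/6+o(1))\alpha^2$.

The usual remedy is to constrain the conditional value-at-risk, that is, the mean of an upper tail, which is convex [22]. A log-concave variable exceeds its mean with probability at least $1/e$. Hence, if it is nonnegative with probability at most $\alpha$, the mean of its upper $e\alpha$-tail is at most zero. The convex program therefore finds a rule that fails with probability at most about $e\alpha$. For $k$ joint constraints, a union bound gives $ke\alpha$. To our knowledge, it was open how much of this loss is computationally necessary.

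### 1.2 Challenges of Learning without Convexity

In Example 1.1, every convex set containing the feasible rules also contains a rule with excess risk $\Omega(\alpha^2)$. The optimal excess turns out to be $o(\alpha^2)$. Thus it cannot be reached by taking an arbitrary point of a convex relaxation.

For independent features, one can guess the few large weights of the target and apply a central limit theorem to the others, as in [10]. A general log-concave distribution has no independent coordinates, so the directions that play the role of large weights must be discovered from samples. There is also a second obstacle. Even when the rest of the target acts as Gaussian noise, reproducing that noise may require finding a long vector in a polytope, which is NP-hard to do approximately [5].

### 1.3 Our Contribution

We show that the second obstacle is the only one. Given a polytope and an unknown target $w^*$ in it, we compute in polynomial time a list of points of the polytope. For one listed point $w$, the scores of $w^*$ are distributed approximately as the scores of $w$ plus independent Gaussian noise.

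We then determine how much Gaussian noise can lower a failure probability. The extreme case is an exponential variable, regardless of the number of constraints. With $G$ standard normal, the resulting threshold for $\alpha<1/2$ is
$$\Psi(\alpha)=\sup\Big\{\beta\in[0,1):\ \inf_{\sigma\ge0}\mathbb E\big(1-(1-\beta)e^{\sigma G}\big)_+\le\alpha\Big\}.$$
Every fixed $\beta>\Psi(\alpha)$ is achievable in polynomial time (Corollary 5.5), and every $\beta\in[\alpha,\Psi(\alpha))$ is NP-hard (Theorem 4.1). For example, $\Psi(0.05)\approx0.0502$, whereas $e\cdot0.05\approx0.136$. The same threshold governs the per-class errors of constrained linear classifiers with log-concave classes (Corollary 5.6).

**Remark 1.2.** The polynomial running time uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [3, 26, 2]. With Klartag's earlier logarithmic bound [15] in its place, the same argument gives quasi-polynomial time. The hardness results use neither.

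Section 2 gives the definitions. Section 3 reduces chance constraints to matching a target up to Gaussian noise. Section 4 proves hardness, Section 5 gives the algorithm, and Section 6 lists open questions.

### 1.4 Related Work

Convex approximations [22] and the scenario approach [7] produce safe solutions for very general distributions, but they can be conservative. Rigollet and Tong [24] use convex surrogates for Neyman–Pearson classification. Daskalakis et al. [10] give an approximation scheme for a threshold probability over the simplex, with independent Boolean variables. Briend et al. [6] study Tukey depth, the special case of minimizing the mass of a halfspace through a given point. They show that exponentially many random directions can be needed to approximate it for log-concave data.

Agnostic learning places its assumption on the marginal distribution of the features, rather than on each class. In that model, Zheng [27] obtains a constant factor for log-concave marginals. Diakonikolas et al. [11] obtain proper learners for Gaussian marginals by treating the unimportant directions as noise.

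Our algorithm builds on several known techniques. Its potential argument is in the style of weak regularity [12]. Random contractions of tensors appear in tensor decomposition [19], and our bound on a tensor network follows the argument of Mingo and Speicher [21]. Kothari and Steinhardt [16] iterate the Poincaré inequality on polynomials. Derivatives of tilted averages are central to the KLS proofs [26, 3], and [3] also bounds the flattenings of cumulant tensors that have one index on one side. The hardness of norm maximization that we need is of the kind proved by Brieden [5], and we include a short derivation.

## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $G$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $\xi$ is an independent exponential variable of mean one. The letters $c,C$ denote positive universal constants. A random vector is *log-concave* if it has a log-concave density.

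**Definition 2.1 (Chance-Constrained Learning).** An instance consists of:

- a nonempty rational polytope $W\subset\mathbb R^n$, given by inequalities;
- $k$ rational affine maps $w\mapsto(a_i(w),b_i(w))\in\mathbb R^d\times\mathbb R$;
- sample access to a log-concave vector $x\in\mathbb R^d$.

For $I\subseteq[k]$, let
$$\mathrm{risk}_I(w)=\Pr\{a_i(w)\cdot x\ge b_i(w)\text{ for some }i\in I\},$$
and let $\mathrm{risk}=\mathrm{risk}_{[k]}$. An *$(\alpha,\beta)$-learner* returns, with probability at least $0.9$, a point $w\in W$ with $\mathrm{risk}(w)\le\beta$ whenever some $w^*\in W$ has $\mathrm{risk}(w^*)\le\alpha$.

The *size* $L$ of an instance is a given bound on its description length that also satisfies $\mathrm{Cov}(x)\succeq2^{-L}\mathrm I$ and $\mathbb E|x|^2\le2^L$. A linear objective can be handled by adding an inequality to $W$ and bisecting. Operations on samples and random reals have unit cost. Numbers passed to convex quadratic programming, which takes polynomial time [17], are first rounded to rationals.

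**Definition 2.2 (Threshold Function).** For $h,\sigma\ge0$, let
$$R(h,\sigma)=\Pr\{\xi\le h+\sigma G\}=\mathbb E\big(1-e^{-h-\sigma G}\big)_+ .$$
Let $\psi(\beta)=\inf_{\sigma\ge0}R(-\ln(1-\beta),\sigma)$ for $0\le\beta<1$, and let $\psi(1)=1/2$. Define
$$\Psi(\alpha)=\sup\{\beta\in[0,1]:\psi(\beta)\le\alpha\}.$$

The function $R$ is continuous and strictly increasing in $h$. Moreover, $R(h,0)=1-e^{-h}$ and $R(h,\sigma)\to1/2$ as $\sigma\to\infty$. Hence $\psi$ is nondecreasing and $\psi(\beta)\le\min(\beta,1/2)$. It follows that $\Psi$ is nondecreasing and right-continuous, and that $\Psi(\alpha)=1$ for $\alpha\ge1/2$.

**Fact 2.3.** Let $x\in\mathbb R^d$ be log-concave.

1. (Prékopa [23].) If $f(x,z)$ is a bounded log-concave function, then $z\mapsto\mathbb Ef(x,z)$ is log-concave.
2. (Carbery–Wright [8].) For every nonzero affine function $\ell$ and every $\delta>0$, we have $\Pr\{|\ell(x)|\le\delta(\mathbb E\ell(x)^2)^{1/2}\}\le C\delta$.
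3. ([1].) If $x$ has mean zero and identity covariance, then $\mathrm{poly}(d)$ samples give, with probability $0.99$, an empirical mean of norm at most $1/2$ and an empirical covariance between $\mathrm I/2$ and $2\mathrm I$.
4. (KLS [3, Theorem 1.1].) For every locally Lipschitz, square-integrable $f$, we have $\mathrm{Var}f(x)\le C\|\mathrm{Cov}(x)\|_{\rm op}\,\mathbb E|\nabla f(x)|^2$.

We call a random vector $x$ *normalized* if $|\mathbb Ex|\le1$ and $\mathrm{Var}f(x)\le\mathbb E|\nabla f(x)|^2$ for all such $f$. In that case $\mathrm{Cov}(x)\preceq\mathrm I$ and $\mathbb Exx^\top\preceq2\mathrm I$. By exponential concentration [13], its moment generating function is finite near zero, and $\mathbb E|x_i|^q\le(Cq)^q$ for $q\ge1$.

**Definition 2.4 (Proxy).** Let $x\in\mathbb R^d$ be normalized, let $T\ge1$, and let $0<\zeta<1$. A matrix $V\in\mathbb R^{d\times k}$ with $\|V\|_F\le2$ is a *$(T,\zeta)$-proxy* for $V^*$ if there is a centered Gaussian vector $z\in\mathbb R^k$, independent of $x$ and with $\mathbb E|z|^2\le1$, such that
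$$\Big|\mathbb Ee^{i\theta\cdot V^{*\top}x}-\mathbb Ee^{i\theta\cdot(V^\top x+z)}\Big|\le\zeta\qquad\text{for all }|\theta|\le T.\tag{1}$$

**Definition 2.5 (Proxy Finder).** A *proxy finder* receives $T$, $\zeta$, a rational polytope $W$, a rational affine map $V:W\to\mathbb R^{d\times k}$, and samples of a normalized vector. It outputs a list of points of $W$. For each fixed $w^*\in W$ with $\|V(w^*)\|_F\le1$, with probability at least $0.99$ the list must contain some $w$ such that $V(w)$ is a $(T,\zeta)$-proxy for $V(w^*)$.

## 3 FROM CHANCE CONSTRAINTS TO GAUSSIAN RESIDUALS

### 3.1 Reduction to Finding a Proxy

**Theorem 3.1 (Main Reduction).** Let $0<\epsilon<1$. Using $(L/\epsilon)^{O(k)}$ time and calls to a proxy finder, in dimension $d+1$ and with $T,1/\zeta\le(2k/\epsilon)^{O(k)}$, one can compute a list of points of $W$ with the following property. For each fixed $w^*\in W$, with probability at least $0.98$, some listed $w$ satisfies
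$$\mathrm{risk}_I(w)\le\Psi\big(\mathrm{risk}_I(w^*)+\epsilon\big)\qquad\text{for all }I\subseteq[k].$$

The proof comes after two lemmas. The first explains where $\psi$ comes from.

**Lemma 3.2.** Let $y\in\mathbb R^k$ be an affine image of a log-concave vector. Let $z$ be an independent centered Gaussian vector, and let $D\subseteq\mathbb R^k$ be open and convex. Then
$$\Pr\{y+z\notin D\}\ge\psi\big(\Pr\{y\notin D\}\big).$$

*Proof.* Put $\beta=\Pr\{y\notin D\}$. If $z=0$ almost surely, use $\psi(\beta)\le\beta$. Otherwise, consider $F(v)=\Pr\{y+v\in D\}$ on the linear support of $z$. It is log-concave by Fact 2.3(1).

Suppose the origin is not interior to the convex set $\{F>0\}$ within this subspace. Then that set lies in a closed halfspace through the origin, so $1-\mathbb EF(z)\ge1/2\ge\psi(\beta)$.

Otherwise, $\ln F$ has a supergradient $\lambda$ at the origin, so $F(v)\le\min\{1,(1-\beta)e^{\lambda\cdot v}\}$. Since $\lambda\cdot z$ is a centered Gaussian variable,
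$$1-\mathbb EF(z)\ge\mathbb E\big(1-(1-\beta)e^{\lambda\cdot z}\big)_+\ge\psi(\beta).\qquad\square$$

**Lemma 3.3.** For every $0<\delta<1$ there are $T,1/\zeta\le(2k/\delta)^{O(k)}$ with the following property. Suppose $U,U^*\in\mathbb R^k$ satisfy $\mathbb E|U|^2,\mathbb E|U^*|^2\le9$, and their characteristic functions differ by at most $\zeta$ on the ball of radius $T$. Then, for every Borel set $A$,
$$\Pr\{U\in A\}\le\Pr\{\mathrm{dist}(U^*,A)\le\delta\}+\delta.$$

*Proof.* Let $g$ be an independent standard Gaussian vector, and let $s=\delta^{3/2}/(10\sqrt k)$. By Fourier inversion, the densities of $U+sg$ and $U^*+sg$ differ pointwise by at most $s^{-k}(\zeta+2\Pr\{|g|>sT\})$. Each vector leaves the cube $[-10/\sqrt\delta,10/\sqrt\delta]^k$ with probability at most $\delta/10$. Their total variation distance is therefore at most
$$\frac\delta{10}+\Big(\frac{20}{s\sqrt\delta}\Big)^k\big(\zeta+2\Pr\{|g|>sT\}\big).$$
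This is at most $\delta/2$ for suitable $T$ and $\zeta$ in the stated range. Apply this bound to the $\delta/2$-neighborhood of $A$, and use $\Pr\{|sg|>\delta/2\}\le\delta/25$ once for each vector. $\square$

*Proof of Theorem 3.1.* We first normalize the data. By Fact 2.3(3) and (4), with probability $0.99$ we can compute an invertible rational affine map $x\mapsto x'$, of polynomial bit length, such that $x'$ is normalized, $|\mathbb Ex'|\le1/2$, and $\mathrm{Cov}(x')\succeq c\mathrm I$. Then $\tilde x=(x',1/2)$ is normalized, and $\mathbb E\tilde x\tilde x^\top\succeq c\mathrm I$ after decreasing $c$. By Fact 2.3(2),
$$\Pr\{|\ell\cdot\tilde x|\le\delta|\ell|\}\le C\delta\qquad(\ell\ne0).\tag{2}$$
Write $a_i(w)\cdot x-b_i(w)=\ell_i(w)\cdot\tilde x$, where $\ell_i$ is a rational affine map.

Next we replace the target by one of bounded bit length. Let $J=\{i:\ell_i(w^*)\ne0\}$. If $I\not\subseteq J$, then $\mathrm{risk}_I(w^*)=1$ and there is nothing to prove, so assume $I\subseteq J$. Let $\gamma>0$ be a small rational. For $i\in J$, let $n_i=\ell_i(w^*)/|\ell_i(w^*)|$, and choose $p_i\in\gamma\mathbb Z^{d+1}$ with $\|p_i-n_i\|_\infty\le\gamma$. Consider the rational linear system
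$$w\in W,\qquad s_i>0,\qquad\|\ell_i(w)-s_ip_i\|_\infty\le\gamma s_i\qquad(i\in J).$$
It has a solution with $w=w^*$, so it has a solution $(w',s)$ of bit length $\mathrm{poly}(L,\log(1/\gamma))$.

For this solution, $|\ell_i(w')/s_i-n_i|\le\gamma':=2\gamma\sqrt{d+1}$. If $\ell_i(w')\cdot\tilde x\ge0>n_i\cdot\tilde x$, then either $|n_i\cdot\tilde x|\le\sqrt{\gamma'}$ or $|(\ell_i(w')/s_i-n_i)\cdot\tilde x|>\sqrt{\gamma'}$. By (2) and Markov's inequality, this has probability $O(\sqrt{\gamma'})$. Taking $1/\gamma=\mathrm{poly}(d,k,1/\epsilon)$ gives
$$\mathrm{risk}_I(w')\le\mathrm{risk}_I(w^*)+\epsilon/2,$$
and $\ell_i(w')\ne0$ for all $i\in J$.

The algorithm enumerates all integer tuples $(e_1,\dots,e_k)$ with $|e_i|\le\mathrm{poly}(L,\log(1/\epsilon))$. For each tuple, it calls the proxy finder on the map $V(w)$ whose columns are $2^{e_i}\ell_i(w)$. It uses the parameters of Lemma 3.3 with $\delta=c\epsilon/k^{3/2}$, and it returns the union of the lists.

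For one tuple, every nonzero column of $V(w')$ has norm between $1/(2\sqrt k)$ and $1/\sqrt k$. With probability $0.99$, that call lists a point $w$ such that $V(w)$ is a proxy for $V(w')$. Let $z$ be the associated Gaussian vector, and let $D=\{u:u_i<0\text{ for all }i\in I\}$. Lemma 3.2, Lemma 3.3 and (2) give
$$\psi(\mathrm{risk}_I(w))\le\Pr\{V(w)^\top\tilde x+z\notin D\}\le\mathrm{risk}_I(w')+O(k^{3/2}\delta)\le\mathrm{risk}_I(w^*)+\epsilon.$$
The definition of $\Psi$ finishes the proof. $\square$

### 3.2 The Size of the Loss

**Proposition 3.4.** The threshold function has the following properties.

1. For $0<\alpha<1/2$, we have $\alpha<\Psi(\alpha)\le(2-2/e)\alpha$.
2. As $\alpha\uparrow1/2$, we have $\Psi(\alpha)\to1-1/e$.
3. As $\alpha\downarrow0$, we have $\Psi(\alpha)=\alpha+(1+o(1))\dfrac{\alpha^2}{4\ln(1/\alpha)}$.

*Proof.* Write $\beta=1-e^{-h}$ and $t=h/\sigma$. Then
$$\beta-R(h,\sigma)=e^{-h}(e^{\sigma^2/2}-1)-Q,\qquad Q=\mathbb E(e^{\sigma G-h}-1)_+.\tag{3}$$
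Clearly $Q\ge\sigma\Pr\{G\ge t+1\}$. If $t>\sigma$, we also have
$$Q=\varphi(t)\int_0^\infty(e^{\sigma u}-1)e^{-tu-u^2/2}\,du\le\frac{\sigma\varphi(t)}{t(t-\sigma)}.$$

(1) For fixed $h>0$, we have $Q=o(\sigma^2)$ as $\sigma\to0$. Thus $R(h,\sigma)<\beta$ for small $\sigma>0$, and continuity in $h$ gives $\Psi(\alpha)>\alpha$.

For the upper bound, put $\vartheta=1-1/e$. By monotonicity, it suffices to show $\psi(\vartheta p)\ge p/2$ for $0<p<1$. Let $h=-\ln(1-\vartheta p)$. A centered Gaussian is a mixture of uniform distributions on intervals $[-s,s]$. So it suffices to show that $(1-e^{-h-u})_+$ has mean at least $p/2$ over each such interval.

For $s\le h$ the mean is $1-e^{-h}\sinh(s)/s$, which decreases in $s$. We may therefore assume $s\ge h$. With $y=h+s$, the required inequality is
$$(1-p)y-1+e^{-y}\ge-ph.$$
The left side is minimized at $e^{-y}=1-p$. Hence it suffices that
$$h-1-\frac{(1-p)\ln(1-p)}p=\sum_{j\ge1}\Big(\vartheta^j-\frac1{j+1}\Big)\frac{p^j}j\ \ge0.$$
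The coefficients of this series sum to zero. They are positive for $j\le3$ and negative for $j\ge4$. Replacing each $p^j$ by $p^3$ can only decrease the series, so it is nonnegative.

(2) For $h<1$ and $\sigma\to\infty$,
$$R(h,\sigma)=\mathbb E\,\Phi\Big(\frac{h-\xi}\sigma\Big)=\frac12+\frac{\varphi(0)(h-1)+o(1)}\sigma<\frac12 .$$
Thus $\psi(\beta)<1/2$ for all $\beta<1-1/e$. Together with (1), this gives the limit.

(3) Let $h\to0$ and $\ell=\ln(1/h)$. At $t=\sqrt{2\ell}$ we have $Q=O(\sigma^2/t)$, so the quantity in (3) equals $(1+o(1))h^2/(4\ell)$. To bound it from above, fix $0<\kappa<1$ and consider three cases.

- If $\sigma\ge10h$, then $R(h,\sigma)\ge\Pr\{G\ge1\}(1-e^{-11h})>\beta$.
- If $\sigma\le10h$ and $t^2\le(2-\kappa)\ell$, then $Q\ge\sigma h^{1-\kappa/2+o(1)}>\sigma^2$, so again $R(h,\sigma)>\beta$.
- If $t^2\ge(2-\kappa)\ell$, then $\beta-R(h,\sigma)\le(1+o(1))h^2/(2(2-\kappa)\ell)$.

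Since $\kappa$ is arbitrary, $\psi(\beta)=\beta-(1+o(1))\beta^2/(4\ln(1/\beta))$. Inverting proves the claim. $\square$

## 4 THE HARDNESS OF CROSSING THE THRESHOLD

We use the following consequence of the PCP theorem and parallel repetition [25]. For every $\delta>0$, there is a finite alphabet for which the following is NP-hard: given constraints that each involve two distinct variables, distinguish a satisfiable system from one in which every assignment satisfies at most a $\delta$ fraction of the constraints.

**Theorem 4.1.** Fix $\alpha\in(0,1)$ with $\alpha\ne1/2$, and fix $\beta$ with $\alpha\le\beta<\Psi(\alpha)$. It is NP-hard to distinguish between the following cases:

1. Some $w\in W$ has $\mathrm{risk}(w)\le\alpha$.
2. Every $w\in W$ has $\mathrm{risk}(w)>\beta$.

This holds for $k=1$ and $x=(\xi,g)$, where $g$ is an independent standard Gaussian vector. Consequently, there is no polynomial-time $(\alpha,\beta)$-learner unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

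*Proof.* We first choose a rational $h>0$ and some $\sigma>0$ such that
$$R(h,0)>\beta\qquad\text{and}\qquad R(h,\sigma)<\alpha.$$
If $\alpha>1/2$, take $h$ large and then $\sigma$ large. If $\alpha<1/2$, take $\beta'>\beta$ with $\psi(\beta')\le\alpha$. The infimum defining $\psi(\beta')$ is below $1/2$, so it is attained at a finite $\sigma$. Then take a rational $h$ slightly below $-\ln(1-\beta')$.

By continuity, there is $0<\delta<1/4$ such that $R(h,\sigma')>\beta$ whenever $\sigma'\le2\sigma\sqrt\delta$. Take a constraint system with this gap and with $N$ constraints.

The polytope $W$ has a coordinate $p_{v,a}\ge0$ for each variable $v$ and label $a$, with $\sum_ap_{v,a}=1$. For each constraint $e=(u,v)$ and each pair $(a,b)$ satisfying it, $W$ also has a coordinate $y_{e,a,b}$, subject to
$$0\le y_{e,a,b}\le p_{u,a},\qquad y_{e,a,b}\le p_{v,b}.$$
A satisfying assignment gives a point with $|y|^2=N$. Conversely, given any point of $W$, label the variables independently according to $p$. The expected number of satisfied constraints is
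$$\sum_{e=(u,v)}\ \sum_{(a,b)\text{ satisfying }e}p_{u,a}p_{v,b}\ge|y|^2.$$
Thus $|y|^2\le\delta N$ throughout $W$ in the unsatisfiable case.

Choose a rational $s$ with $\sigma\le s\sqrt N\le2\sigma$ and $R(h,s\sqrt N)\le\alpha$. By continuity, $O(\log N)$ bits suffice. Let the failure event be $s\,y\cdot g-\xi\ge-h$, whose probability is $R(h,s|y|)$. In the satisfiable case, some point has risk at most $\alpha$. In the other case, every point has risk greater than $\beta$.

Finally, a learner would decide between the cases, since we can check whether its output lies in $W$ and has $|y|^2>\delta N$. $\square$

In particular, no guarantee $\beta<1$ is tractable once $\alpha>1/2$. The next result shows that, above the threshold, the exponent of the running time cannot be a universal constant.

**Proposition 4.2.** Suppose that for $k=1$ and all rational $\alpha,\beta$ with $\beta>\Psi(\alpha)$, one algorithm is an $(\alpha,\beta)$-learner with running time $f(\alpha,\beta)L^{C}$, where $f$ is computable. Then Independent Set, parameterized by solution size, has a randomized fixed-parameter algorithm.

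*Proof.* Given a graph on $n$ vertices and an integer $m$, let
$$W=\Big\{w\in[0,1]^n:\ \sum_iw_i\le m,\ \ w_i+w_j\le1\text{ for every edge }ij\Big\}.$$
An independent set of size $m$ gives a point with $|w|^2=m$. The coordinates exceeding $1/2$ always form an independent set. So if no independent set of size $m$ exists, then $|w|^2\le m-1/2$ throughout $W$.

Let $y$ be uniform on $[-1,1]^n$, and let the failure event be $\xi\le h(1+w\cdot y/m)$. Since $|w\cdot y|\le m$,
$$\mathrm{risk}(w)=1-e^{-h}\,\mathbb Ee^{-hw\cdot y/m}=1-e^{-h}-\frac{h^2|w|^2}{6m^2}+O(h^3),$$
with a universal implied constant. The optimal risks in the two cases are $\Theta(h)$, and they are separated by $h^2/(12m^2)-O(h^3)$.

Take $h=2^{-C'm^2}$ for a large integer $C'$. By Proposition 3.4(3), we can choose $\alpha$ and $\beta>\Psi(\alpha)$, depending only on $m$, strictly inside this gap. Running the learner and estimating the risk of its output decides the instance. $\square$

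## 5 LEARNING AT THE THRESHOLD UNDER LOG-CONCAVE DISTRIBUTIONS

It remains to construct a proxy finder. This part uses only that $x$ is normalized.

**Theorem 5.1 (Finding a Proxy).** For $d\ge2$, there is a proxy finder that runs in time $d^{\mathrm{poly}(k,T,1/\zeta)}$ times a polynomial in the description length of $W$ and $V(\cdot)$.

The finder maintains a point of $W$. If the difference between this point and the target does not act as independent Gaussian noise, then one of a short list of tensors detects it. From that tensor we guess a direction that points toward the target. We prove three lemmas before giving the algorithm.

For a symmetric tensor $A$ of order $j$, write $A(r)=\langle A,r^{\otimes j}\rangle$. We call $A$ *contractive* if, for every $1\le a<j$, its flattening into a $d^a\times d^{j-a}$ matrix has operator norm at most one. Every symmetric tensor with $\|A\|_F\le1$ is contractive.

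For a bounded function $f$, define symmetric tensors $C_j$ and $B_j[f]$ by the following expansions near $\lambda=0$:
$$\Lambda(\lambda):=\ln\mathbb Ee^{\lambda\cdot x}=\sum_{j\ge1}C_j(\lambda),\qquad\mathbb E\big[f(x)e^{\lambda\cdot x-\Lambda(\lambda)}\big]=\mathbb Ef+\sum_{j\ge1}B_j[f](\lambda).$$

**Lemma 5.2.** For every $j\ge2$, the tensor $2^{-j}C_j$ is contractive. For every real $f$ with $|f|\le1$ and every $j\ge1$, we have $\|B_j[f]\|_F\le1$.

*Proof.* Expand $e^{\lambda\cdot x-\Lambda(\lambda)}=\sum_{j\ge0}\langle P_j(x),\lambda^{\otimes j}\rangle$, where $P_j$ is a polynomial with values in symmetric tensors. Then $P_0=1$ and $\mathbb EP_j=0$ for $j\ge1$. Differentiating in $x_i$ shows that, for every symmetric $S$,
$$\partial_i\langle P_j,S\rangle=\langle P_{j-1},S_i\rangle,$$
where $S_i$ is the $i$th slice of $S$. The Poincaré inequality and induction give $\mathbb E\langle P_j,S\rangle^2\le\|S\|_F^2$. By symmetrization, this holds for all $S$. Since $B_j[f]=\mathbb E[fP_j]$, Cauchy–Schwarz proves the second claim.

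It also follows that $K_{a,b}=\mathbb E[P_a\otimes P_b]$, viewed as a $d^a\times d^b$ matrix, has norm at most one. Multiplying two of the expansions and taking expectations gives
$$\Lambda(\lambda+\mu)-\Lambda(\lambda)-\Lambda(\mu)=\ln\Big(1+\sum_{a,b\ge1}\langle\lambda^{\otimes a},K_{a,b}\,\mu^{\otimes b}\rangle\Big).$$
Compare the parts of bidegree $(a,b)$, where $a+b=j$ and $a,b\ge1$. On the left we obtain $\binom ja$ times the flattening of $C_j$. On the right, the terms are indexed by pairs of compositions of $a$ and $b$ with equally many parts, so there are at most $2^j$ terms. Each is a Kronecker product of matrices $K_{a',b'}$, symmetrized on both sides, with a coefficient of absolute value at most one. Symmetrization is an orthogonal projection, so each term has norm at most one. $\square$

**Lemma 5.3.** Let $|r|\le1$, let $f$ be complex-valued with $|f|\le1$, let $q\ge2$ be even, and let $0<\nu\le1/(4T)$. Suppose that $|B_j[f](r)|\le\nu^j$ for all $j\le q$, and that $|C_j(r)|\le\nu^j$ for all $j\le q$ with $j\ne2$. Put $s^2=\mathrm{Var}(r\cdot x)$. Then, for $|t|\le T$,
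$$\big|\mathbb E[fe^{itr\cdot x}]-e^{-s^2t^2/2}\,\mathbb Ef\big|\le8T\nu+17e^{2T^2}2^{-q}.$$

*Proof.* For complex $u$, define
$$b(u)=\sum_{j\le q}B_j[f](r)u^j,\qquad c(u)=\sum_{j\le q,\ j\ne2}C_j(r)u^j,\qquad H(u)=e^{s^2u^2/2+c(u)}\big(\mathbb Ef+b(u)\big).$$
For $|u|\le2T$, we have $|b(u)|,|c(u)|\le2\nu|u|\le1$. Since $s\le1$, it follows that $|H(u)|\le M:=2e^{1+2T^2}$. By Cauchy's estimate, the Taylor coefficients of $H$ satisfy $|H_j|\le M(2T)^{-j}$.

For $j\le q$, we have $H_j=\mathbb E[f\,(r\cdot x)^j]/j!$. The same argument with $f=1$, for which every $B_j$ vanishes, gives $\mathbb E(r\cdot x)^q/q!\le M(2T)^{-q}$.

By Taylor's theorem, the sum $\sum_{j<q}H_j(it)^j$ is within $M2^{-q}$ of $\mathbb E[fe^{itr\cdot x}]$. By the coefficient bound, it is within $2M2^{-q}$ of $H(it)$. Finally, $|b(it)|,|c(it)|\le2\nu T\le1/2$, so
$$|H(it)-e^{-s^2t^2/2}\,\mathbb Ef|\le2|c(it)|+2|b(it)|\le8T\nu.\qquad\square$$

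The next lemma is the main algorithmic step. The correlation it achieves does not depend on the dimension.

**Lemma 5.4.** There is a randomized algorithm that takes a contractive tensor $A$ of order $j\ge3$, runs in time $d^{O(j)}$, and outputs a unit vector $u$ with the following property. For every $0<\eta\le1$ and every fixed $r$ with $|r|\le1$ and $|A(r)|\ge\eta^j$,
$$\Pr\{|u\cdot r|\ge\eta^4/20\}\ge d^{-O(j/\eta^9)}.$$

*Proof.* Put $m=j-2$ and $p=\lceil\log_2d\rceil$. For $y=(y_1,\dots,y_m)\in(\mathbb R^d)^m$, let $M(y)$ be the symmetric matrix obtained by contracting $A$ with $y_1,\dots,y_m$. Define
$$F(y)=\operatorname{tr}M(y)^{2p}=\|M(y)^p\|_F^2,\qquad N(y)=\nabla_{y_1}F(y).$$
The algorithm draws independent standard Gaussian vectors $g=(g_1,\dots,g_m)$ and outputs $N(g)/|N(g)|$. If $N(g)=0$, it outputs any unit vector.

Since $|A(r)|\le|r|^j$, we have $|r|\ge\eta$. Let $v=r/|r|$, so that $|A(v)|\ge\eta^j\ge\eta^{3m}$. For the analysis, we stretch the Gaussians along $v$. For $s\ge1$, set
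$$y_l=g_l+(s-1)(v\cdot g_l)v,\qquad Z(s)=\mathbb EF(y),\qquad\mu=(2p-1)!!.$$

*Step 1: stretching increases $Z$.* By Wick's formula, $Z(1)$ is a sum of $\mu^m$ terms, one for each $m$-tuple of perfect matchings of $[2p]$. Each term is a contraction of $2p$ copies of $A$. The copies are joined in a cycle by the trace, and the matchings supply the other edges. No edge joins a copy to itself.

Cut the cycle between copies $2p$ and $1$, and process the copies in order. View each copy as a linear map from its edges to earlier copies to its edges to later copies. The two ends of the cut edge serve as the input of copy $1$ and the output of copy $2p$. Each map has at least one index on each side, because of the cycle, so it has norm at most one. The composition of these maps, tensored with identities on the remaining edges, is a $d\times d$ matrix of norm at most one. The term is the trace of this matrix. Therefore $Z(1)\le d\mu^m$.

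On the other hand, $F(y)\ge(v^\top M(y)v)^{2p}$. Conditioning on the numbers $v\cdot g_l$ and applying Jensen's inequality gives
$$Z(s)\ge\mathbb E\Big(s^mA(v)\prod_l(v\cdot g_l)\Big)^{2p}\ge(s\eta^3)^{2pm}\mu^m.$$
For $S=4/\eta^3$, we obtain $Z(S)/Z(1)\ge16^{pm}/d\ge e^{2pm}$. Hence some $s\in[1,S]$ has $Z'(s)\ge2pmZ(s)/S$. Fix this $s$, and write $Z=Z(s)$, $N=N(y)$ and $\tau=v\cdot g_1$. The $m$ arguments of $F$ play symmetric roles, so
$$\mathbb E[\tau\,(v\cdot N)]=Z'(s)/m\ge2pZ/S.\tag{4}$$

*Step 2: the gradient often correlates with $v$.* If $Q$ is a polynomial of degree at most $p$ in $g_1$, its Hermite expansion gives
$$\mathbb E|\nabla_{g_1}Q|^2\le p\,\mathbb EQ^2,\qquad\mathbb E[\tau^2Q^2]\le(\sqrt p+\sqrt{p+1})^2\,\mathbb EQ^2\le6p\,\mathbb EQ^2.$$
Let $Q$ range over the entries of $M(y)^p$, and put $H=\tau^2F(y)$ and $J=\sum_Q|\nabla_{y_1}Q|^2$. Since $s\ge1$, we have $|\nabla_{y_1}Q|\le|\nabla_{g_1}Q|$. Also, $N=2\sum_QQ\nabla_{y_1}Q$. Therefore
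$$\mathbb EH\le6pZ,\qquad\mathbb EJ\le pZ,\qquad|\tau||N|\le2\sqrt{HJ}.$$
In particular, $\mathbb E|\tau||N|\le5pZ$.

Let $\mathcal E$ be the set of $y$ for which $N(y)\ne0$ and $|v\cdot N(y)|\ge|N(y)|/(5S)$. Its complement contributes at most $pZ/S$ to (4). By Cauchy–Schwarz,
$$pZ/S\le\mathbb E\big[|\tau||N|\mathbf 1_{\mathcal E}\big]\le2\sqrt{pZ\cdot\mathbb E[H\mathbf 1_{\mathcal E}]},$$
so $\mathbb E[H\mathbf 1_{\mathcal E}]\ge pZ/(4S^2)$.

Now $H$ is a sum of squares of polynomials of degree at most $pm+1$ in $g$. Gaussian hypercontractivity, in the form $\|Q\|_4^2\le3^{\deg Q}\|Q\|_2^2$, gives $\|H\|_2\le3^{pm+1}\cdot6pZ$. Another application of Cauchy–Schwarz yields
$$\Pr\{y\in\mathcal E\}\ge\pi_0:=(24S^2\,3^{pm+1})^{-2}.$$

*Step 3: removing the stretch.* We have $\Pr\{\sum_l(v\cdot g_l)^2>t\}\le2^{m/2}e^{-t/4}$. This is at most $\pi_0/2$ for some $t=O(pm+\log S)$. So with probability at least $\pi_0/2$, the vector $y$ lies in $\mathcal E$ and satisfies $\sum_l(v\cdot y_l)^2\le S^2t$. At such points, the density of $y$ is at most $e^{S^2t/2}$ times the standard Gaussian density. Thus
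$$\Pr\{g\in\mathcal E\}\ge e^{-S^2t/2}\,\pi_0/2\ge d^{-O(jS^3)}.$$
On this event, $|u\cdot r|\ge\eta/(5S)=\eta^4/20$. $\square$

We now describe the finder. Set $\eta=\zeta/(64T)$ and $\rho=\eta^4/320$. Let $q\ge6$ be the least even integer with $17e^{2T^2}2^{-q}\le\zeta/4$. Let $\Theta$ be a $(\zeta/10)$-net of the ball of radius $T$ in $\mathbb R^k$, consisting of $(2kT/\zeta)^{O(k)}$ nonzero points of that ball.

The *tests* for a matrix $V$ and a point $\theta\in\Theta$ are the tensors
$$2^{-j}C_j\quad(j\le q,\ j\ne2),\qquad B_j[\cos(\theta\cdot V^\top x)],\quad B_j[\sin(\theta\cdot V^\top x)]\quad(j\le q).$$
Each test $A$ of order one or two has Frobenius norm at most one. We replace it by the symmetrization of $A^{\otimes3}$. This preserves the condition $|A(r)|\le\eta^{\text{order}}$. By Lemma 5.2, all tests are now contractive, and their orders lie between $3$ and $q$.

The entries of a test are polynomials in the moments $\mathbb E[f(x)x_{i_1}\cdots x_{i_l}]$, where $l\le q$ and $f$ is $1$ or one of the two trigonometric functions. These polynomials have degree $O(q)$, and their absolute coefficients sum to $q^{O(q)}$. By the moment bounds of Section 2 and Chebyshev's inequality, $(dq/\eta)^{O(q^2)}$ samples give a symmetric estimate $\hat A$ with $\|\hat A-A\|_F\le\eta^q/2$, with probability at least $1/2$.

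> **Algorithm 1: One trial of the proxy finder**
>
> 1. Let $w$ minimize $\|V(w)\|_F$ over $W$.
> 2. Repeat $\lfloor2/\rho^2\rfloor+1$ times:
>    - Add $w$ to the list.
>    - Choose $\theta\in\Theta$, a test $A$ for $(V(w),\theta)$, and a sign, each uniformly at random.
>    - Compute $\hat A$ from fresh samples, and run Lemma 5.4 on $\hat A/2$ to get $u$.
>    - Round $V(w)\pm\rho\,u\theta^\top/|\theta|$ to a rational matrix $Y$, with Frobenius error at most $\rho^2/8$.
>    - Replace $w$ by a minimizer of $\|V(w)-Y\|_F$ over $W$.

*Proof of Theorem 5.1.* Fix $w^*\in W$ with $\|V(w^*)\|_F\le1$, and write $\Delta=V(w^*)-V(w)$. Projection onto the convex set $V(W)$ does not increase the distance to $V(w^*)$. So initially $\|\Delta\|_F\le1$.

Consider an iterate with $\|\Delta\|_F\le1$, and put $r_\theta=\Delta\theta/|\theta|$. Suppose that for every $\theta\in\Theta$, every test $A$ for $(V(w),\theta)$ satisfies $|A(r_\theta)|\le\eta^{\text{order}}$. We claim that $V(w)$ is then a proxy.

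Let $z$ be a centered Gaussian vector with covariance $\mathrm{Cov}(\Delta^\top x)$. Then $\mathbb E|z|^2\le1$ and $\|V(w)\|_F\le2$. Apply Lemma 5.3 with
$$r=r_\theta,\qquad t=|\theta|,\qquad f=e^{i\theta\cdot V(w)^\top x},\qquad\nu=2\eta.$$
It bounds the difference in (1) by $\zeta/2$ on $\Theta$. That difference is Lipschitz in $\theta$, with constant at most
$$\mathbb E|V(w^*)^\top x|+\mathbb E|V(w)^\top x+z|\le\sqrt2+3<5.$$
Hence (1) holds on the whole ball, which proves the claim.

Thus, if $V(w)$ is not a proxy, there are $\theta\in\Theta$ and a test $A$ of some order $j$ with $|A(r_\theta)|>\eta^j$. Suppose the algorithm chooses this pair and estimates $A$ accurately. Then $\hat A/2$ is contractive, and
$$|\hat A(r_\theta)/2|\ge\eta^j/4\ge(\eta/2)^j.$$
By Lemma 5.4, the signed vector satisfies $\pm u\cdot r_\theta\ge\rho$ with probability at least $d^{-O(q/\eta^9)}$. Altogether, conditionally on the past, these events occur with probability at least $\pi_1=d^{-\mathrm{poly}(k,T,1/\zeta)}$. When they do,
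$$\big\|\Delta\mp\rho\,u\theta^\top/|\theta|\big\|_F^2\le\|\Delta\|_F^2-\rho^2.$$
After rounding and projection, $\|\Delta\|_F^2$ has still decreased by at least $\rho^2/2$.

There cannot be more than $2/\rho^2$ consecutive decreases of this size. Therefore one trial lists a proxy with probability at least
$$\pi_1^{\lfloor2/\rho^2\rfloor+1}=d^{-\mathrm{poly}(k,T,1/\zeta)}.$$
Running $d^{\mathrm{poly}(k,T,1/\zeta)}$ independent trials raises this probability to $0.99$. Each projection is a rational convex quadratic program, so the running time is as claimed. $\square$

**Corollary 5.5 (Learning at the Threshold).** For every fixed $k$, $0<\alpha<1/2$ and $\beta>\Psi(\alpha)$, there is a polynomial-time $(\alpha,\beta)$-learner for all log-concave distributions. If $\Psi(\alpha+\epsilon)+2\epsilon\le\beta$, its running time is
$$(L/\epsilon)^{O(k)}\,(d+1)^{(2k/\epsilon)^{O(k)}}.$$

*Proof.* Such an $\epsilon>0$ exists because $\Psi$ is right-continuous. By Theorems 3.1 and 5.1, with probability $0.98$ we obtain a list containing a point of risk at most $\Psi(\alpha+\epsilon)$. Using fresh samples, estimate every listed risk to within $\epsilon$, with overall probability $0.99$. Return the point with the smallest estimate. $\square$

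**Corollary 5.6 (Linear Classification).** Fix a number $K\ge2$ of classes, and fix levels $0<\alpha_y<1/2$ and $\beta_y>\Psi(\alpha_y)$ for $y\in[K]$. Consider classifiers that predict the class with the largest affine score, with ties counted as errors and with parameters in a given rational polytope. Suppose we can sample from each class, and each class is log-concave. If some allowed classifier has error at most $\alpha_y$ on every class $y$, then one with error at most $\beta_y$ on every class can be found in polynomial time, with probability $0.9$.

The threshold is optimal. For two classes with common levels $\alpha\le\beta<\Psi(\alpha)$, the problem is NP-hard.

*Proof.* Let $x=(x_1,\dots,x_K)$ consist of independent samples from the classes. This vector is log-concave. For each ordered pair $y\ne y'$, include the constraint that fails when $y'$ scores at least as high as $y$ on $x_y$. The error on class $y$ is then $\mathrm{risk}_I$, where $I$ consists of the pairs that start with $y$. Theorem 3.1 controls all these risks at once. For small enough $\epsilon$, we estimate them to within $\epsilon$ and return a listed point whose estimates are at most $\beta_y-\epsilon$ for every $y$.

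For hardness, use the instance of Theorem 4.1. Let the two classes be distributed as $\pm(\xi-h,g)$, and allow the homogeneous classifiers with weight vectors $(1,-sy)$. Both class errors equal $R(h,s|y|)$. $\square$

## 6 FUTURE WORK

Our algorithm locates the boundary of polynomial time, but its exponent is far too large for practical use. Proposition 4.2 shows that, under the usual parameterized hardness assumption, the exponent cannot be a universal constant. We do not know its correct growth. We also leave open the boundary cases $\beta=\Psi(\alpha)$ and $\alpha=1/2$.

A second question concerns the number of constraints. Lemma 3.2 holds for every $k$, while our running time is polynomial only for fixed $k$. The approximation threshold when $k$ is part of the input remains to be determined.
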